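# CONVERGENCE OF HALLEY'S METHOD UNDER AN INTEGRABILITY CONDITION ON THE SECOND DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Halley's method for Hammerstein equations $u=f+G\phi(u)$, where $G$ is the Dirichlet Green operator of a smooth bounded domain of any dimension and $\phi''$ may be unbounded. The solution is assumed to be nondegenerate and to have no critical points on the levels near which $\phi''$ is not Lipschitz. We prove local convergence in $C^1$, with R-order at least three if $\phi''\in L^2$, and at least $1+\sqrt{5-2/r}$ if $\phi''\in L^r$, $1<r<2$. The threshold $r=2$ and the latter order are best possible. For $\phi(s)=\lambda|s|^{p-1}s$, $\lambda\ne0$, $1<p<3/2$, the R-order is exactly $1+\sqrt{1+2p}$ on an open set of starting points, provided that the zero set of the solution is nonempty and interior and the linearization satisfies a maximum principle. One fixed-point step per iteration restores cubic convergence. Corresponding results hold for Newton's method and for Halley-type methods of every order.

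**MSC 2020.** 65J15, 47H30, 45G10, 35J61, 49M15.

**Keywords.** Halley's method, Newton's method, Hammerstein equation, unbounded second derivative, centered Lipschitz condition, exact R-order.

## 1. INTRODUCTION

We consider the iterative computation of a solution $u^\star$ of the Hammerstein equation

$$F(u):=u-f-G\phi(u)=0,\qquad Gg(x)=\int_\Omega G(x,y)g(y)\,dy. \tag{1.1}$$

Here $\Omega\subset\mathbb R^d$, $d\ge1$, is a bounded domain with $C^\infty$ boundary, $G(x,y)$ is the Dirichlet Green function of $-\Delta$, $f\in C^2(\overline\Omega)$, and $\phi$ is a real function. This is the integral form of a semilinear boundary value problem. For $\Omega=(0,1)$ it is a standard test of convergence theorems in Banach spaces.

Halley's method for (1.1) reads

$$u_{n+1}=u_n-\big[F'(u_n)-\tfrac12F''(u_n)F'(u_n)^{-1}F(u_n)\big]^{-1}F(u_n). \tag{1.2}$$

Its speed is measured by the R-order [10], the supremum of all $q$ with $\limsup\|u_n-u^\star\|^{1/q^n}<1$.

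A long line of work asks how much smoothness (1.2) needs; see for instance [1, 6, 7]. The convergence is cubic when $F''$ is Lipschitz, and of R-order at least $2+\alpha$ when $F''$ is $\alpha$-Hölder [6]. Xu and Ling [13] proposed a centered Lipschitz condition instead. Argyros and Ren [2] corrected their analysis and applied it to a positive solution of (1.1) with $\phi(s)=\lambda s^{5/2}$. They also proved the following local result [2, Theorem 5 and Remark 6].

**Theorem 1.** *Let $F$ be twice continuously Fréchet differentiable near a zero $u^\star$ in a Banach space, with $F'(u^\star)$ invertible. Suppose that*

$(H)$ $\ \|F''(u)-F''(u^\star)\|\le L\|u-u^\star\|$ *for all $u$ near $u^\star$.*

*Then* (1.2) *converges locally, and $\|u_{n+1}-u^\star\|\le C\|u_n-u^\star\|^3$.*

Very simple equations lie outside this theorem.

**Example 2.** Let $\Omega=(0,1)$, $f(x)=2x-1$ and $\phi(s)=0.8|s|^{p-1}s$, with $1<p<2$. There is a solution with one simple zero (Example 12). Each of its neighborhoods in $C[0,1]$ contains functions that vanish on an interval, and at these $F$ is not twice differentiable.

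In $C^1[0,1]$ the method makes sense, because $|u|^{p-2}$ is integrable for $u$ near $u^\star$. But $(H)$ fails there too: one step can turn an error of size $\varepsilon$ into an error of size $\varepsilon^{p+1}$ (Remark 8). So no one-step estimate in $C^1$ gives an order above $p+1$. We shall see that the worst-case R-order is at least $3$ for $p\ge3/2$, and equals $1+\sqrt{1+2p}$ for $p<3/2$. □

We replace $(H)$ by integrability of $\phi''$. We assume that the linearization at $u^\star$ is invertible and that $\nabla u^\star\neq0$ on the levels near which $\phi''$ is not Lipschitz. For starting points that are close to $u^\star$ in $C^1$ and have the right boundary values, we prove the following.

- If $\phi''\in L^2$, the R-order is at least three, even if $\phi''$ is unbounded on every interval. If $\phi''\in L^r$ with $1<r<2$, it is at least $1+\sqrt{5-2/r}$.
- The threshold $r=2$ and the order below it are sharp. Below the threshold we find the exact order for power nonlinearities, when the zero set is nonempty and interior and a maximum principle holds.
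- For every $r>1$, one fixed-point step after each Halley step restores cubic convergence.

The proofs cover Newton's method as well. There the condition is imposed on $\phi'$, and the order for $1<r\le2$ is $(1+\sqrt{13-8/r})/2$.

Irrational orders are familiar from methods with memory. Here the iterate itself carries the memory. Each step leaves a thin layer in the gradient of the error, and in the next step this layer is multiplied by the singularity of $\phi''$. In Example 2 with $p<3/2$, this leads to the recurrence $t_{n+1}=At_n^2t_{n-1}^{2p}$.

Several ingredients have precedents. A nonvanishing gradient is known to make rough compositions differentiable; see Brokate and Colonius [3]. D. and G. Wachsmuth [12] used this for the signum function and obtained superlinear convergence of Newton's method in bang-bang control. Ulbrich [11] derived rates for semismooth Newton methods from the size of level sets, and used smoothing steps like the one in Corollary 7. Our splitting of the gradient into an explicit singular part and a remainder is in the spirit of controlled paths [9]. To our knowledge, the $L^2$ threshold, the two-step recurrence and the exact orders are new.

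Section 2 proves local convergence, Section 3 determines the exact order, and Section 4 gives examples.

## 2. LOCAL CONVERGENCE ANALYSIS

We treat a classical recursive family of methods (cf. [5]). Fix an integer $k\ge1$ and set

$$P_j(s,w)=\sum_{i=1}^j\frac{\phi^{(i)}(s)}{i!}(-w)^{i-1}.$$

Given $u$, let $w_0=0$ and define the next iterate $u_+$ by

$$M_jv=v-G[P_j(u,w_{j-1})v],\quad w_j=M_j^{-1}F(u)\quad(1\le j\le k),\qquad u_+=u-w_k. \tag{2.1}$$

This is Newton's method for $k=1$ and Halley's method for $k=2$. The derivatives in (1.2) are understood as $F'(u)v=v-G[\phi'(u)v]$ and $F''(u)vw=-G[\phi''(u)vw]$.

Let $u^\star\in C(\overline\Omega)$ solve (1.1), let $I$ be a bounded open interval containing its range, and let $0<\gamma<1$. Our hypotheses, called the $(C)$ conditions, are these.

$(C_1)$ $\phi\in C^{k-1}(I)$, $\phi^{(k-1)}$ is absolutely continuous, and $\psi=\phi^{(k)}$ satisfies $\int_E|\psi|\le L|E|^{1-\gamma}$ for all measurable $E\subset I$.

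$(C_2)$ There is a closed set $S\subset\mathbb R$ such that $\psi$ is locally Lipschitz on $I\setminus S$, and $\nabla u^\star\ne0$ on $\Sigma=\{x\in\overline\Omega:u^\star(x)\in S\}$.

$(C_3)$ The equation $v=G[\phi'(u^\star)v]$ has only the zero solution in $C(\overline\Omega)$.

The inequality in $(C_1)$ holds with $\gamma=1/r$ if $\psi\in L^r(I)$. It also holds if $|\psi(s)|\le C|s|^{-\gamma}$. It makes $\phi$ Hölder continuous, so $u^\star\in C^2(\overline\Omega)$ by Schauder theory. In $(C_2)$ we allow $S=\mathbb R$.

Define

$$\mu=\min\{k+1,\;k+2-2\gamma\},\qquad q=\tfrac12\Big(k+\sqrt{k^2+4\mu}\Big). \tag{2.2}$$

Then $q^2=kq+\mu$. We have $q=k+1$ for $\gamma\le\frac12$, and $q<k+1$ otherwise.

We write $\|\cdot\|$ for the maximum norm, $\|v\|_1=\|v\|+\|\nabla v\|$, and $e_n=u_n-u^\star$. The letters $C,c$ denote positive constants that do not depend on the iterates or on $n$.

**Theorem 3.** *Suppose that the $(C)$ conditions hold. Let $u_0\in C^1(\overline\Omega)$, with $u_0=f$ on $\partial\Omega$ and $\|e_0\|_1$ sufficiently small. Then the sequence generated by* (2.1) *is well defined and converges to $u^\star$ in $C^1(\overline\Omega)$. Its R-order is at least $q$ in both norms. If $\gamma\neq\frac12$, then*

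$$\|e_n\|\le\big(C\|e_0\|_1\big)^{q^n}\quad\text{for all } n\ge0. \tag{2.3}$$

The proof needs some notation and three lemmas. Choose a smooth function $\chi:\overline\Omega\to[0,1]$ that equals $1$ near $\Sigma$ and whose support $K$ contains no critical point of $u^\star$. Set

$$X=\chi\,\frac{\nabla u^\star}{|\nabla u^\star|^2}\in C^1(\overline\Omega;\mathbb R^d).$$

Call $u=u^\star+e$ *admissible* if $e\in C^1(\overline\Omega)$, $e=0$ on $\partial\Omega$ and $\|e\|_1\le\delta$, where $\delta$ is a small constant. For small $\delta$, the values of admissible functions lie in a compact subset of $I$. On $\operatorname{supp}(1-\chi)$ they lie in a compact subset of $I\setminus S$. In this section $\psi$ is extended by zero outside $I$.

Let $U(x,r)$ be the open ball with center $x$ and radius $r$. For $0<\theta<1$ we use the Morrey norm

$$[g]_\theta=\sup_{x,\ 0<r\le1}r^{\theta-d}\int_{\Omega\cap U(x,r)}|g|,$$

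which is nonincreasing in $\theta$. Let $N$ be the fundamental solution of $-\Delta$, and let $\mathcal Hv$ be the harmonic extension of $v|_{\partial\Omega}$. Extending $g$ by zero, we have $Gg=N*g-\mathcal H(N*g)$ and

$$\|N*g\|_{C^{1,1-\theta}(\overline\Omega)}+\|Gg\|_{C^{1,1-\theta}(\overline\Omega)}\le C[g]_\theta. \tag{2.4}$$

The first bound is Morrey's estimate, obtained by summing $|\nabla N(x)|\le C|x|^{1-d}$ and $|\nabla^2N(x)|\le C|x|^{-d}$ over dyadic shells. The second follows because $\mathcal H$ is bounded from $C^{1,1-\theta}(\partial\Omega)$ to $C^{1,1-\theta}(\overline\Omega)$ [8, Theorems 8.33 and 8.34].

**Lemma 4.** *Let $u$ be admissible and let $h\ge0$ be a Borel function on $\mathbb R$. Then*

$$\int_{K\cap U(x,r)}h(u)\le Cr^{d-1}\sup_{|Q|\le r}\int_Qh\qquad(0<r\le1), \tag{2.5}$$

*where $Q$ ranges over intervals. Moreover,*

$$[\psi(u)]_\gamma\le C,\qquad \|G[1_Kh(u)]\|\le C\int_{\mathbb R}h. \tag{2.6}$$

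*Proof.* Flattening the boundary where necessary, cover $K$ by finitely many coordinate boxes, in each of which one partial derivative of $u^\star$ is bounded away from zero. For small $\delta$ the same is true of $u$. Taking $u$ as the variable on each line in that direction gives (2.5). In particular, $\psi(u)$ is well defined almost everywhere.

The first bound in (2.6) follows from (2.5) and $(C_1)$, since $\psi(u)$ is bounded off $K$. For the second, use $G(x,y)\le C(1+|x-y|^{3/2-d})$ and sum (2.5) over dyadic shells. □

The layer left by one step is described by the function

$$\sigma(s,\tau)=\frac1{k!}\int_0^\tau(-\xi)^k\psi(s+\xi)\,d\xi.$$

By $(C_1)$, for $|\tau|,|\tau'|\le t$,

$$|\sigma(s,\tau)|\le Ct^{k+1-\gamma},\qquad|\sigma(s,\tau)-\sigma(s,\tau')|\le Ct^k|\tau-\tau'|^{1-\gamma}. \tag{2.7}$$

**Lemma 5.** *Let $u=u^\star+e$ be admissible and let $\gamma\le\theta<1$. Then the operators $M_j$ have uniformly bounded inverses on $C(\overline\Omega)$, and $e_+=u_+-u^\star$ is a $C^1$ function vanishing on $\partial\Omega$. With $\varepsilon=\|e\|$ and $b=(-e)^k\psi(u)/k!$, we have*

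$$\|M_ke_++G[b\,X\cdot\nabla e]\|\le C\varepsilon^{k+1}, \tag{2.8}$$

$$\|e_+\|+\|\nabla e_++\sigma(u^\star,e)X\|\le C\varepsilon^k\big(\varepsilon+[\chi\psi(u)\nabla e]_\theta\big). \tag{2.9}$$

*Proof.* *Step 1: the error equation.* By (2.4) and (2.6), the map $v\mapsto G[\phi'(u^\star)v]$ is compact on $C(\overline\Omega)$. So $F'(u^\star)$ is invertible by $(C_3)$.

The quantity $D(u)=\big\|G|\phi'(u)-\phi'(u^\star)|\big\|$ tends to zero uniformly as $\delta\to0$. For $k\ge2$ we have $D(u)\le C\varepsilon^{1-\gamma}$, since $\phi'$ is Hölder continuous with that exponent. For $k=1$ the contribution of $\Omega\setminus K$ is $O(\varepsilon)$. On $K$, approximate $\psi$ in $L^1$ by a continuous function and apply (2.6) to the difference.

Suppose that $\|e-w_{j-1}\|\le C\varepsilon^j$, which is true for $j=1$. Then

$$\|M_j-F'(u^\star)\|\le D(u)+C\varepsilon, \tag{2.10}$$

so $M_j^{-1}$ exists and is uniformly bounded when $\delta$ is small. Set

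$$\rho_j=\sum_{i=0}^j\frac{(-e)^i}{i!}\phi^{(i)}(u)-\phi(u^\star),\qquad g_j=\big(P_j(u,e)-P_j(u,w_{j-1})\big)e.$$

Since $F(u)=e-G[\phi(u)-\phi(u^\star)]$, we obtain

$$M_j(e-w_j)=G[\rho_j+g_j],\qquad[g_j]_\gamma\le C\varepsilon^{j+1}. \tag{2.11}$$

If $j<k$, Taylor's formula gives $|\rho_j|\le\varepsilon^{j+1}\int_0^1|\phi^{(j+1)}(u^\star+\xi e)|\,d\xi$. The functions $u^\star+\xi e$ are admissible, so $[\rho_j]_\gamma\le C\varepsilon^{j+1}$ and $\|e-w_j\|\le C\varepsilon^{j+1}$. By induction, (2.10) and (2.11) hold up to $j=k$. In particular, $e_+=G[P_k(u,w_{k-1})e_++\rho_k+g_k]$ is $C^1$ and vanishes on $\partial\Omega$.

*Step 2: $\rho_k$ is almost a divergence.* Write $\sigma=\sigma(u^\star,e)$. Arguing as for $\rho_j$, we get $[\sigma]_\gamma\le C\varepsilon^{k+1}$. If $\phi$ is smooth, Taylor's formula shows that $\rho_k=(\partial_s\sigma)(u^\star,e)$, and hence

$$\nabla\sigma=\rho_k\nabla u^\star+b\,\nabla e. \tag{2.12}$$

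In general we mollify $\phi$. The corresponding functions $\sigma$ vanish on $\partial\Omega$ and converge uniformly. The right-hand sides of (2.12) converge in $L^1(K)$ by (2.5), and uniformly off $K$. Thus (2.12) remains true, and the field $Z=\sigma X$, extended by zero, is continuous and belongs to $W^{1,1}(\mathbb R^d)$.

Because $X$ is parallel to $\nabla u^\star$, the term $\rho_k$ appears in the divergence of $Z$ but not in its curl:

$$\operatorname{div}Z=\chi\rho_k+bX\cdot\nabla e+\sigma\operatorname{div}X,$$

$$\partial_jZ_i-\partial_iZ_j=b(X_i\partial_je-X_j\partial_ie)+\sigma(\partial_jX_i-\partial_iX_j).$$

By $(C_2)$ we have $|(1-\chi)\rho_k|\le C\varepsilon^{k+1}$. So (2.11) becomes

$$M_ke_+=G\operatorname{div}Z-G[bX\cdot\nabla e]+Gg,\qquad[g]_\gamma\le C\varepsilon^{k+1}. \tag{2.13}$$

Let $v=N*\operatorname{div}Z=\sum_j\partial_jN*Z_j$. By (2.4), $v$ is $C^1$ and $\|v\|\le C[Z]_\gamma\le C\varepsilon^{k+1}$. By the maximum principle, $G\operatorname{div}Z=v-\mathcal Hv$ is also $O(\varepsilon^{k+1})$. This proves (2.8), and the bound for $\|e_+\|$ in (2.9) follows.

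*Step 3: the gradient.* Put $\Theta=\varepsilon^k(\varepsilon+[\chi\psi(u)\nabla e]_\theta)$. Since $Z_i=-\sum_j\partial_jN*\partial_jZ_i$, we have

$$\partial_iv+Z_i=-\sum_j\partial_jN*(\partial_jZ_i-\partial_iZ_j).$$

The formula for the curl and (2.4) give $\|\nabla v+Z\|_{C^{0,1-\theta}(\overline\Omega)}\le C\Theta$. As $Z=0$ on $\partial\Omega$, it follows that $\|v\|_{C^{1,1-\theta}(\partial\Omega)}\le C\Theta$, and so $\|\mathcal Hv\|_1\le C\Theta$. Hence

$$\|\nabla G\operatorname{div}Z+Z\|\le C\Theta.$$

The last two terms of (2.13) have $C^1$ norm at most $C\Theta$. Finally, $\|e_+-M_ke_+\|_1\le C\|e_+\|\le C\Theta$. This proves (2.9). □

We now feed the layer from one step into the next. For admissible iterates put

$$\sigma_n=\sigma(u^\star,e_n),\qquad\omega_n=\|e_n\|+\|\nabla e_n+\sigma_{n-1}X\|.$$

**Lemma 6.** *Let $u_{n-1}$ and $u_n$ be admissible, with $\|e_{n-1}\|,\|e_n\|\le t$. If $\gamma\le\theta<1$ and $\theta\le2\gamma$, then*

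$$\omega_{n+1}\le C\|e_n\|^k\big(\omega_n+t^{k+1+\theta-2\gamma}\big). \tag{2.14}$$

*If $\gamma>\frac12$, then also*

$$\|e_{n+1}\|\le C\|e_n\|^k(\omega_n+t^\mu). \tag{2.15}$$

*Proof.* Let $\Psi(s)=\int_{-2t}^{2t}|\psi(s+\xi)|\,d\xi$ and $h=|\psi|\Psi$. Then $|\sigma_{n-1}|\le t^k\Psi(u_n)$, so

$$|\psi(u_n)\nabla e_n|\le\omega_n|\psi(u_n)|+Ct^kh(u_n).$$

By $(C_1)$, $\Psi\le Ct^{1-\gamma}$ and $\int_E\Psi\le Ct|E|^{1-\gamma}$. The decreasing rearrangements of $|\psi|$ and $\Psi$ are therefore at most $Cs^{-\gamma}$ and $Ct\max\{s,t\}^{-\gamma}$. The Hardy–Littlewood rearrangement inequality gives

$$\int_Qh\le Ct\int_0^{|Q|}s^{-\gamma}\max\{s,t\}^{-\gamma}\,ds.$$

Since $\max\{s,t\}^{-\gamma}\le s^{\gamma-\theta}t^{\theta-2\gamma}$, this is at most $Ct^{1+\theta-2\gamma}|Q|^{1-\theta}$. Now (2.5), (2.6) and (2.9) yield (2.14).

If $\gamma>\frac12$, the same inequality gives $\int_{\mathbb R}h\le Ct^{2-2\gamma}$. Then (2.6) and (2.8) yield (2.15). □

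*Proof of Theorem 3.* From (2.6), (2.7) and (2.9) we get

$$\|e_+\|\le C\|e\|^k\|e\|_1,\qquad\|e_+\|_1\le C\|e\|^k\|e\|_1^{1-\gamma}. \tag{2.16}$$

Hence, if $t_0=\|e_0\|_1$ is small, all iterates are admissible and $\|e_{n+1}\|_1\le\frac12\|e_n\|_1$. Also $\|e_{n+1}\|_1\le C\|e_n\|$, so the R-order is the same in both norms.

We may assume $t_0>0$. By (2.9), $\omega_1\le Ct_0^{k+1}$. Below, $A\ge1$ is at least twice the constants in this bound and in Lemma 6, and $t_0$ is small in terms of $A$.

*Case $\gamma<\frac12$.* Take $\theta=2\gamma$ and define $t_{n+1}=At_n^{k+1}$. Then $\omega_1\le t_1$. If $\|e_{n-1}\|\le t_{n-1}$ and $\omega_n\le t_n$, then (2.14) gives

$$\omega_{n+1}\le\tfrac A2t_n^k\big(t_n+t_{n-1}^{k+1}\big)\le t_{n+1}.$$

Thus $\|e_n\|\le t_n\le(A^{1/k}t_0)^{(k+1)^n}$ for all $n$.

*Case $\gamma>\frac12$.* Now $k<\mu<k+1$. Take $\alpha=\min\{1-\gamma,(2\gamma-1)/4\}$ and $\theta=1-\alpha$, and define

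$$t_1=At_0^{k+1},\qquad t_{n+1}=At_n^kt_{n-1}^\mu. \tag{2.17}$$

We claim that for all $n\ge1$

$$\|e_n\|\le t_n,\qquad\omega_n\le t_{n-1}^{\mu+\alpha},\qquad t_{n-1}^{k+1}\le t_n\le t_{n-1}^{\mu+\alpha}. \tag{2.18}$$

This holds for $n=1$, because $\mu+\alpha<k+1$. Suppose that it holds up to $n$. Lemma 6 with $t=t_{n-1}$ gives $\|e_{n+1}\|\le t_{n+1}$ and $\omega_{n+1}\le At_n^kt_{n-1}^{\mu-\alpha}$. Moreover,

$$\mu-\alpha-(k+1)(\mu+\alpha-k)=k(2\gamma-1)-(k+2)\alpha>0,$$

so for small $t_0$

$$At_{n-1}^{\mu-\alpha}\le t_{n-1}^{(k+1)(\mu+\alpha-k)}\le t_n^{\mu+\alpha-k}.$$

Hence both $\omega_{n+1}$ and $t_{n+1}$ are at most $t_n^{\mu+\alpha}$. Finally, $t_n\le t_{n-1}^\mu$ implies $t_{n+1}\ge t_n^{k+1}$. This proves (2.18).

Put $A_1=A^{1/(k+\mu-1)}$ and $\ell_n=-\log(A_1t_n)$. Then $\ell_{n+1}=k\ell_n+\mu\ell_{n-1}$. For small $t_0$ we have $\ell_1\ge q\ell_0>0$, because $q<k+1$. Therefore $\ell_n\ge q^n\ell_0$, and

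$$\|e_n\|\le t_n\le(A_1t_0)^{q^n}. \tag{2.19}$$

*Case $\gamma=\frac12$.* Since $I$ is bounded, $(C_1)$ holds for every $\gamma'\in(\frac12,1)$. Apply the previous case to a tail of the sequence and let $\gamma'\downarrow\frac12$. □

**Corollary 7.** *Suppose that the $(C)$ conditions hold, with any $\gamma\in(0,1)$. Follow each step of* (2.1) *by the fixed-point step $\tilde u=f+G\phi(u_+)$. Then, for admissible $u$ close enough to $u^\star$ in $C^1$,*

$$\|\tilde u-u^\star\|_1\le C\|u-u^\star\|_1^{k+1}.$$

*Proof.* We have $\tilde u-u^\star=G\big[e_+\int_0^1\phi'(u^\star+\xi e_+)\,d\xi\big]$. By (2.4) and (2.6), its $C^1$ norm is at most $C\|e_+\|$. Now use (2.16). □

**Remark 8.** Let $\phi(s)=\lambda|s|^{p-1}s$ with $\lambda\neq0$ and $k-1<p<k$, so that $\gamma=k-p$. Take $e=\varepsilon\eta$, where $\eta$ is fixed and equals $1$ at an interior zero of $u^\star$. Since $|\sigma(0,\varepsilon)|=c\varepsilon^{p+1}$, (2.7) and (2.9) show that $\|e_+\|_1$ is comparable to $\varepsilon^{p+1}$. This is the claim made in Example 2.

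Condition $(C_2)$ cannot simply be dropped. If $d=1$, $\gamma\ge\frac12$ and $u^\star$ has an interior double zero, then $|u^\star|^{-\gamma}$ is not locally integrable. □

## 3. EXACT ORDER OF CONVERGENCE

We now show that the loss of order for $\gamma>\frac12$ really occurs. Let $\frac12<\gamma<1$ and $S=\{0\}$. We add two conditions.

$(C_4)$ $\psi(s)=a_\pm|s|^{-\gamma}$ for $\pm s>0$, where $(a_+,a_-)\ne(0,0)$. The zero set $\Sigma$ is nonempty and does not meet $\partial\Omega$.

$(C_5)$ There is $c>0$ such that $F'(u^\star)^{-1}Gg\ge c\,Gg$ for all bounded $g\ge0$.

Condition $(C_5)$ is a maximum principle for the linearized equation. The Neumann series shows that $(C_3)$ and $(C_5)$ hold if $\phi'\ge0$ and $\|G\phi'(u^\star)\|<1$. This is all that our examples need. More generally, both conditions hold when the first Dirichlet eigenvalue of $-\Delta-\phi'(u^\star)$ is positive, for instance when $\phi$ is nonincreasing. Indeed, the potential is in the Kato class by (2.6), and the Green function of this operator is then comparable to $G$ [4].

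**Theorem 9.** *Suppose that $(C_1)$–$(C_5)$ hold with $\frac12<\gamma<1$ and $S=\{0\}$. Then there are $\varepsilon_0>0$ and a nonempty open subset $\mathcal O$ of $\{\eta\in C^1(\overline\Omega):\eta|_{\partial\Omega}=0\}$ with the following property. If $u_0=u^\star+\varepsilon\eta$, with $\eta\in\mathcal O$ and $0<\varepsilon<\varepsilon_0$, then there are $\vartheta_1,\vartheta_2\in(0,1)$ such that*

$$\vartheta_1^{\,q^n}\le\|e_n\|\le\vartheta_2^{\,q^n}\quad\text{for all }n\ge0. \tag{3.1}$$

*In particular, the R-order of this sequence is exactly $q<k+1$.*

The proof rests on an asymptotic form of the error recurrence. Its coefficient is the autocorrelation of $\psi$, now regarded as a homogeneous function on all of $\mathbb R$. By scaling,

$$\int_{\mathbb R}\psi(s)\psi(s+\xi)\,ds=\Lambda|\xi|^{1-2\gamma}\qquad(\xi\neq0), \tag{3.2}$$

and the integral converges absolutely. Splitting it at $-1$ and $0$ when $\xi=1$, we find, in terms of the Beta function,

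$$\Lambda=(a_+^2+a_-^2)\,\mathrm B(1-\gamma,2\gamma-1)+a_+a_-\,\mathrm B(1-\gamma,1-\gamma).$$

By the reflection formula, the second Beta value is $-2\cos\pi\gamma$ times the first. Hence

$$\Lambda=\mathrm B(1-\gamma,2\gamma-1)\,\big(a_+^2+a_-^2-2a_+a_-\cos\pi\gamma\big)>0.$$

We also need coordinates near $\Sigma$. We may take $K\subset\Omega$. Let $y(z,s)$ be the flow of $X$ starting at $z\in\Sigma$. For small $|s|$ we have $u^\star(y(z,s))=s$, and $(z,s)$ are $C^1$ coordinates near $\Sigma$. Write $|X|^2dy=J(z,s)\,dz\,ds$, where $dz$ is surface measure (counting measure if $d=1$). Then $J(z,0)=|\nabla u^\star(z)|^{-3}$, and $J$ is Lipschitz in $s$ by Liouville's formula.

Since $G(x,y)-N(x-y)$ is smooth for $x\in\overline\Omega$ and $y$ near $K$, we have for $y,z\in K$

$$|G(x,y)-G(x,z)|\le C|y-z|^{1/2}\big(1+|x-y|^{3/2-d}+|x-z|^{3/2-d}\big).$$

Integration over $\Sigma$ gives, uniformly in $x$,

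$$\int_\Sigma\big|G(x,y(z,s))J(z,s)-G(x,z)J(z,0)\big|\,dz\le C|s|^{1/2}. \tag{3.3}$$

Define the single-layer potential $G_\Sigma g(x)=\int_\Sigma G(x,z)g(z)J(z,0)\,dz$. If $g\ge0$ is continuous, (3.3) shows that $G_\Sigma g$ is a uniform limit of Green potentials of bounded nonnegative functions. So $(C_5)$ implies

$$F'(u^\star)^{-1}G_\Sigma g\ge c\min_\Sigma g\quad\text{on }\Sigma. \tag{3.4}$$

**Lemma 10.** *Let $t_n$ be given by* (2.17), *with $t_0=\|e_0\|_1$ small, and write $\{\tau\}=(\operatorname{sgn}\tau)^{k+1}|\tau|^\mu$. There is $\kappa>0$ such that, in the maximum norm and uniformly in $n\ge1$,*

$$F'(u^\star)e_{n+1}=\frac{\Lambda}{\mu\,(k!)^2}\,G_\Sigma\big[e_n^k\{e_{n-1}\}\big]+O(t_{n+1}t_{n-1}^\kappa). \tag{3.5}$$

*Proof.* Write $t=t_{n-1}$. Call a term *negligible* if it is $O(t_n^kt^{\mu+\kappa})$ for some $\kappa>0$ depending only on $k$ and $\gamma$. By (2.7) and (2.18),

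$$\|\nabla e_n\|\le Ct^{k+1-\gamma}\le Ct_nt^{-\gamma},\qquad\|\nabla e_{n-1}\|\le Ct^{1/2}. \tag{3.6}$$

The last bound is trivial for $n=1$. For $n\ge2$ it follows from the first bound at index $n-1$, since $t_{n-2}\le t^{1/(k+1)}$.

We also have

$$\big\|G|\psi(u_n)-\psi(u^\star)|\big\|\le Ct_n^{1-\gamma}. \tag{3.7}$$

Indeed, where $|u^\star|\le2t_n$ we apply (2.6) to the two terms separately. Elsewhere the difference is at most $Ct_n|u^\star|^{-1-\gamma}$. This is $O(t_n)$ off $K$, and on $K$ we apply (2.6) again.

By (2.10), it follows that $\|M_k-F'(u^\star)\|\le Ct_n^{1-\gamma}$ at $u_n$. Insert $\nabla e_n=-\sigma_{n-1}X+O(\omega_n)$ into (2.8) and use (2.18). Up to negligible terms, $F'(u^\star)e_{n+1}$ then equals

$$G\Big[\frac{(-e_n)^k}{k!}\,\psi(u_n)\,\sigma(u^\star,e_{n-1})\,|X|^2\Big]. \tag{3.8}$$

Set $\beta=(1-\gamma)/4<\frac18$ and $R=t^{1-\beta}$. Where $|u^\star|>R$, we have $|\psi(u_n)\sigma_{n-1}|\le Ct^{k+1}|u^\star|^{-2\gamma}$. By (2.6), this region contributes at most

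$$Ct_n^kt^{k+1}R^{1-2\gamma}=Ct_n^kt^{\mu+\beta(2\gamma-1)},$$

which is negligible.

In the layer $|u^\star|\le R$, write $y=y(z,s)$. There $|y-z|\le CR$ and $|\sigma|\le Ct^{\mu-(1-\gamma)}$, while $\int_{-R}^R|\psi|\le CR^{1-\gamma}$. We make four successive replacements in (3.8). Each changes it by at most $Ct_n^kt^\mu$ times the stated factor.

1. Replace $\psi(u_n)$ by $\psi(s)$. By (3.7) and $t_n\le t^\mu$, the factor is $t^{(\mu-1)(1-\gamma)}$.
2. Replace $e_n(y)$ by $e_n(z)$. By (3.6) they differ by at most $Ct_nt^{1-\gamma-\beta}$, so the factor is $t^{1-\gamma-\beta-\beta(1-\gamma)}$.
3. Replace $e_{n-1}(y)$ by $e_{n-1}(z)$. They differ by at most $Ct^{3/2-\beta}$, so by (2.7) the factor is $t^{(1/2-2\beta)(1-\gamma)}$.
4. Replace $G(x,y)J(z,s)$ by $G(x,z)J(z,0)$. By (3.3), the factor is $t^{(1-\beta)/2-\beta(1-\gamma)}$.

All four exponents are positive. It remains to integrate in $s$ with $\tau=e_{n-1}(z)$ fixed. By (3.2) and Fubini's theorem,

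$$\int_{-R}^R\psi(s)\sigma(s,\tau)\,ds=\frac{\Lambda}{k!}\int_0^\tau(-\xi)^k|\xi|^{1-2\gamma}\,d\xi+O(t^{k+1}R^{1-2\gamma}).$$

The main term equals $(-1)^k\Lambda\{\tau\}/(\mu\,k!)$, and the remainder again makes a negligible contribution. This proves (3.5). □

*Proof of Theorem 9.* *Step 1: the first two errors.* Assume $a_+\ne0$. Let $\varrho>0$ be so small that $\chi=1$ wherever $|u^\star|\le2\varrho$. Let $\zeta$ be smooth and nondecreasing, with $\zeta=1$ on $(-\infty,\varrho]$ and $\zeta=2$ on $[2\varrho,\infty)$. If $a_+=0$, we place the transition on $[-2\varrho,-\varrho]$ instead.

Let $\mathcal O$ consist of all $\eta$ that vanish on $\partial\Omega$ and satisfy $\|\eta-\chi\zeta(u^\star)\|_1<\frac12$. For $\eta\in\mathcal O$ we have $\|\eta\|\le3$, and $\eta\ge\frac12$ where $|u^\star|\le2\varrho$. Moreover, $X\cdot\nabla\eta=\zeta'(u^\star)+O(1)$ uniformly in $\varrho$. So (2.8) gives, for small $\varepsilon$,

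$$M_ke_1=\frac{(-\varepsilon)^{k+1}}{k!}\,Gg+O(\varepsilon^{k+1}),\qquad g=\eta^k\psi(u_0)\zeta'(u^\star),$$

with a constant independent of $\varrho$. For fixed $\varrho$, replacing $M_k$ by $F'(u^\star)$ costs $o(\varepsilon^{k+1})$, uniformly on $\mathcal O$.

If $6\varepsilon<\varrho$, then $g$ is bounded, has one sign, and satisfies $\int|g|\ge c\varrho^{-\gamma}$. Since $G(x,y)\ge c$ on $K\times K$, condition $(C_5)$ gives, for one choice of sign,

$$\pm e_1\ge\big(c\varrho^{-\gamma}-C-o(1)\big)\varepsilon^{k+1}\quad\text{on }\Sigma.$$

Fix $\varrho$ with $c\varrho^{-\gamma}\ge C+2$. For small $\varepsilon$, each of $e_0,e_1$ then has constant sign on $\Sigma$, and there

$$|e_0|\ge m_0:=\varepsilon/2,\qquad|e_1|\ge m_1:=\varepsilon^{k+1}.$$

The ratios $t_0/m_0$ and $t_1/m_1$ lie between positive constants independent of $\varepsilon$ and $\eta$.

*Step 2: induction.* Suppose that each of $e_{n-1},e_n$ has constant sign on $\Sigma$, with moduli at least $m_{n-1},m_n$. By (3.4) and (3.5), there is a fixed $c_0>0$ such that, for one choice of sign,

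$$\pm e_{n+1}\ge2c_0m_n^km_{n-1}^\mu-Ct_{n+1}t_{n-1}^\kappa\quad\text{on }\Sigma. \tag{3.9}$$

Define $m_{n+1}=c_0m_n^km_{n-1}^\mu$. The numbers $\nu_n=\log(t_n/m_n)$ satisfy

$$\nu_{n+1}=k\nu_n+\mu\nu_{n-1}+\log(A/c_0).$$

Hence $\nu_n\le C_1q^n$, with $C_1$ independent of $\varepsilon$ and $\eta$. By (2.19),

$$Ct_{n+1}t_{n-1}^\kappa\le C\,m_{n+1}\big(\exp(C_1q^2)\,(A_1t_0)^\kappa\big)^{q^{n-1}}\le m_{n+1}$$

for all $n\ge1$, once $\varepsilon$ is small. Thus (3.9) gives $\pm e_{n+1}\ge m_{n+1}$ on $\Sigma$, which closes the induction.

We conclude that $\|e_n\|\ge m_n$ for all $n$. The recurrence for $m_n$ gives $-\log m_n=O(q^n)$, which is the lower bound in (3.1). The upper bound is (2.19). □

**Remark 11.** The function $\psi$ in $(C_4)$ belongs to $L^r(I)$ whenever $\gamma<1/r$. Letting $\gamma\uparrow1/r$ in Examples 12 and 13 below shows that, for each $1<r<2$ and in each dimension, the order in Theorem 3 is optimal for the class $\psi\in L^r$.

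The loss of order does not depend on the choice of norm. Consider any normed space of functions that contains $C_c^\infty(\Omega)$ and whose norm dominates the maximum norm. Since $\mathcal O$ meets $C_c^\infty(\Omega)$, (3.1) rules out a local one-step estimate of order greater than $q$ in that space. In particular, for $p<3/2$ no such space makes Theorem 1 applicable to Example 2. □

## 4. EXAMPLES

**Example 12.** Let $G(x,y)=\min\{x,y\}(1-\max\{x,y\})$ and $0<p<2$. Consider

$$u(x)=2x-1+0.8\int_0^1G(x,y)|u(y)|^{p-1}u(y)\,dy. \tag{4.1}$$

This has the kernel and the parameter of the integral equation in [2], but a sign-changing free term and a lower exponent.

Since $\int_0^1G(x,y)\,dy\le\frac18$, the right-hand side maps the ball $\|u\|\le1.2$ into itself. Schauder's theorem gives a solution $u^\star$ in this ball. Since $\int_0^1|\partial_xG(x,y)|\,dy\le\frac12$, we have

$$|(u^\star)'-2|\le0.4\cdot1.44<0.6.$$

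So $u^\star$ increases from $-1$ to $1$ and has one simple zero. Moreover, $\phi'\ge0$ and

$$\|G\phi'(u^\star)\|\le\frac14\cdot\frac{\phi(1)-\phi(-1)}{1.4}=\frac27<1.$$

Hence $(C_1)$–$(C_5)$ hold with $\gamma=k-p$, for Halley's method when $1<p<2$ and for Newton's method when $0<p<1$. Theorems 3 and 9 give the worst-case local R-orders.

- For Halley's method it is at least $3$ if $p\ge\frac32$, and exactly $1+\sqrt{1+2p}$ if $1<p<\frac32$.
- For Newton's method it is at least $2$ if $p\ge\frac12$, and exactly $(1+\sqrt{5+8p})/2$ if $0<p<\frac12$.

Table 1 evaluates these formulas. By Corollary 7, the added fixed-point step raises the last column to at least $3$ for Halley's method and at least $2$ for Newton's method. □

Table 1. Orders of convergence for equation (4.1).

| Method | $p$ | One-step order in $C^1$ | Worst-case R-order |
|---|---|---|---|
| Halley | $4/3$ | 2.333 | 2.915 |
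| Halley | $5/4$ | 2.250 | 2.871 |
| Halley | $p\downarrow1$ | $\to2$ | $\to1+\sqrt3$ |
| Newton | $1/3$ | 1.333 | 1.884 |
| Newton | $1/4$ | 1.250 | 1.823 |
| Newton | $p\downarrow0$ | $\to1$ | $\to(1+\sqrt5)/2$ |

**Example 13.** Let $d\ge2$ and $\Omega=\{1<|x|<2\}$. Let $f$ be the harmonic function equal to $-1$ on the inner sphere and to $1$ on the outer sphere. It has no critical points. Take $\phi(s)=\lambda|s|^{p-1}s$, with $k-1<p<k-\frac12$ and small $\lambda>0$.

Schauder's theorem gives a solution with $\|u^\star-f\|_1\le C\lambda$. The proof of Lemma 4, with $f$ in place of $u^\star$, gives $\|G\phi'(u^\star)\|\le C\lambda$. So $(C_1)$–$(C_5)$ hold, and the worst-case local R-order of (2.1) is the positive root of

$$q^2=kq+2p+2-k.$$

It does not depend on the dimension. □

**Example 14.** Let $s_1,s_2,\dots$ enumerate the rational numbers, and let $\phi=\lambda\phi_0$, where $\phi_0'$ is locally absolutely continuous and

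$$\phi_0''(s)=\sum_{j\ge1}2^{-j}|s-s_j|^{-1/3}.$$

Then $\phi''$ is essentially unbounded on every interval, but $(C_1)$ holds with $k=2$ and $\gamma=\frac13$.

Let $f(x)=x_1$ on any smooth bounded domain. For small $\lambda\ne0$, the contraction principle gives a solution with $\|u^\star-f\|_1\le C|\lambda|$ and $\big\|G|\phi'(u^\star)|\big\|<1$. So $(C_2)$ holds with $S=\mathbb R$, and $(C_3)$ holds as well. For starting points as in Theorem 3, Halley's method satisfies

$$\|u_n-u^\star\|\le\big(C\|u_0-u^\star\|_1\big)^{3^n}.\qquad\square$$
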